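# Collaboration Without Collusion in Cross-Silo Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Revenue sharing rewards business competitors for contributing data to federated learning, but it also leads them to price like a cartel. This article resolves the conflict for markets where customers differ only in their linear valuation of accuracy, and where a server can measure accuracies and control access to the federated model. We first show that no better sharing formula exists in a duopoly: any revenue-funded contract on prices and sales that preserves competitive prices in all near-uniform markets pays nothing in the uniform ones. For any number of clients, we then determine the most revenue that training can add without harming any customer, relative to a pure price equilibrium. A new mechanism, the portable upgrade, can raise exactly this amount while leaving price competition unchanged. One version needs no knowledge of demand or costs and no payments between clients. With substitutable data, smooth concave accuracy, and convex costs, it harms no client or customer and trains the model that a merged monopolist would train. If valuations are also regular and the monopolist's optimum is unique, its outcome is Pareto optimal among all self-financing arrangements in which customers choose from a common menu.**

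***Index Terms*—Federated learning, business competition, collusion, mechanism design, Pareto optimality.**

## I. Introduction

In cross-silo federated learning (FL), organizations such as banks or hospitals train a common model without exchanging raw data. These clients often sell to the same customers. A client that contributes data therefore bears a privacy cost and strengthens its rivals.

Huang, Ke, and Liu [1] modeled this tension as a three-stage duopoly game and proposed revenue sharing as a remedy. They also found its weakness: clients who share revenue set monopoly prices [1, Theorem 5]. They set this case aside on antitrust grounds and studied data contributions with competitive prices imposed as an assumption. However, the high prices are unilateral best responses, so a ban on price agreements does not remove them. This leads to our first question.

**Key Question 1:** *Can revenue sharing pay for data while prices stay competitive? How much can any arrangement pay without harming customers?*

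Another remedy is to give different clients models of different quality [2], [3]. This protects profits by softening competition, so customers may again bear the cost. We ask for an arrangement that protects both sides of the market.

**Key Question 2:** *Can a mechanism that knows neither demand nor privacy costs keep prices competitive, harm nobody, and reach a Pareto optimal outcome?*

### A. Solutions and Key Contributions

We separate the accuracy that clients already had from the accuracy that FL adds. Clients keep competing with their stand-alone models. The added accuracy is cut into slices, and each client sells its slice as an upgrade that customers can attach to *any* provider's service.

- *Limits of Revenue Sharing:* In a duopoly, a revenue-funded contract on prices and sales that preserves competitive prices in all near-uniform markets pays nothing in the uniform ones, even if it is discontinuous (Theorem 1). For any number of clients, competitive revenue is at most six times the largest valuation times the gap between the two best accuracies (Theorem 2).
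- *The Exact Budget for Data:* If no customer may lose relative to a pure price equilibrium, one unit of added accuracy is worth exactly what it is worth to a monopolist (Theorem 3).
- *A Pareto Optimal Mechanism:* Our main result (Theorem 5) answers Key Question 2 affirmatively. It assumes regular valuations, substitutable data, smooth concave accuracy, convex costs, and a unique monopoly optimum. If the stand-alone price game has several equilibria, clients are assumed to keep the one they were playing.
- *A Matching Impossibility:* With regular valuations, a truthful mechanism can harm nobody and choose the monopolist's contributions for all privacy costs if and only if data are substitutable (Theorem 6).

Section II reviews related work, and Section III presents the model. Sections IV and V address the two questions. Section VI gives an example, and Section VII concludes. The Appendix contains all proofs.

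## II. Related Work

### A. Cross-Silo FL

Building on [1], the study in [2] uses model differentiation to stabilize an oligopoly. Werner et al. [3] train differentiated models so that neither duopolist loses revenue. Tsoy and Konstantinov [4] study when competitors profit from sharing data. Recent work obtains Pareto optimal and strategyproof sharing [5] and studies core stability [6] when firms compete on model quality.

Closest to our objective are Gradwohl and Tennenholtz [7], who maximize firms' profits subject to harming no consumer. Their two firms share consumer locations for personalized pricing under a known distribution. *We adopt their criterion for costly training among any number of clients, with a mechanism that does not know the distribution.*

### B. Business Competition

Preferences follow Mussa and Rosen [8]. Financial stakes in rivals are known to soften competition [9], and Theorem 1 treats arbitrary contracts. Theorem 2 is a quantitative form of the mixed-strategy Bertrand paradox [10], [11]. Safeguards that need no demand information have been studied for patent pools [12] and price caps [13].

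Several of our tools are borrowed. Viewing a product line as a stack of upgrades goes back to [14], [15]. The proof of Theorem 3 combines the payment identity [16] with multipliers for type-dependent participation constraints [17]. Rewarding marginal contributions is the Clarke–Groves principle [18], [19], and the substitutes condition is familiar from [20]. The argument for mixed equilibria in Theorem 5 is Neyman's [21]. To our knowledge, the use of portable upgrades to separate training from pricing is new, as is the proof that this is optimal.

## III. Model

### A. Cross-Silo FL Process

There are $N\ge2$ clients with stand-alone accuracies $A_1\ge\dots\ge A_N>0$. Client $n$ contributes $x_n\in[0,D_n]$ data at privacy cost $C_n(x_n)$. Each $C_n$ is finite, nondecreasing, and lower semicontinuous, with $C_n(0)=0$.

Let $B(\boldsymbol x)\le 1$ be the accuracy of the best model available after training and any fine-tuning. We call it the federated model. The function $B$ is continuous and nondecreasing, with $B(\boldsymbol 0)=A_1$. The total gain and client $n$'s leave-one-out gain are

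$$\delta(\boldsymbol x)=B(\boldsymbol x)-A_1,\qquad \ell_n(\boldsymbol x)=B(\boldsymbol x)-B(0,\boldsymbol x_{-n}).$$

The server can measure these accuracies. It also controls access to the federated model, by hosting it or through a binding contract.

### B. Customer's Decision and Payoff

A unit mass of customers has private valuations $\theta\in[0,\theta_{\max}]$ with density $h$ and CDF $H$. A service of accuracy $a$ at price $p$ gives payoff $\theta a-p$. Each customer takes at most one service. Define

$$r(t)=t(1-H(t)),\qquad r^{\rm m}=\max_{t\ge0}r(t),$$

and let $\theta^{\rm m}$ be the smallest maximizer of $r$. Thus $r^{\rm m}$ is the monopoly revenue per unit of accuracy.

### C. Clients' Decisions and Profits

In the *price game* $\Gamma(\boldsymbol a)$, client $n$ offers accuracy $a_n$ at a price $p_n\ge0$, sells a quantity $q_n$, and earns $R_n=p_nq_n$. Customers break ties uniformly.

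The *status quo* is a fixed pure Nash equilibrium (NE) $\boldsymbol p^0$ of $\Gamma(\boldsymbol A)$. We assume that one exists; see [1] for the uniform duopoly and [22] for general sufficient conditions. It gives client $n$ revenue $R_n^0$ and type $\theta$ payoff $U^0(\theta)$. Write $R^0=\sum_nR_n^0$.

### D. Outcomes

We compare our mechanism with every way of selling the models, including mergers and regulated prices.

**Definition 1 (Outcome):** An outcome consists of:

- contributions $\boldsymbol x$;
- a *menu*, which is a compact set of accuracy–price pairs in $[0,B(\boldsymbol x)]\times\mathbb R$ containing $(0,0)$;
- receipts $\pi_1,\dots,\pi_N$ whose sum is at most the menu's revenue.

Each type chooses a best option and obtains payoff $U(\theta)$. Client $n$'s profit is $W_n=\pi_n-C_n(x_n)$.

Menus cover lotteries, since only expected accuracy and expected price matter. Receipts cover arbitrary side payments.

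**Definition 2:** An outcome is *harmless* if $W_n\ge R_n^0$ for all $n$ and $U(\theta)\ge U^0(\theta)$ for all types. It is *Pareto optimal* if no outcome is weakly better for every client and type and strictly better for one.

## IV. Limits of Revenue Sharing

### A. Contracts on Prices and Sales

Fix two clients with post-training accuracies $a_1>a_2>0$. A *sharing contract* is any function $T(\boldsymbol p,\boldsymbol q)$ that specifies a net payment from client 2 to client 1 and satisfies $|T|\le p_1q_1+p_2q_2$. Each sharing rule in [1] has this form once $\boldsymbol x$ is fixed.

Let $\mathcal H_\eta$ contain the distributions, with arbitrary $\theta_{\max}>0$, for which $y\mapsto H(y\theta_{\max})$ is smooth and within $\eta$ of the identity in $C^2[0,1]$.

**Theorem 1 (No Neutral Sharing in Duopoly):** *Let $\eta>0$. Suppose that for every $H\in\mathcal H_\eta$, every pure NE of $\Gamma(\boldsymbol a)$ remains an NE under the sharing contract $T$. Then $T=0$ on a neighborhood of the equilibrium prices and sales of every uniform market.*

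### B. Revenue Under Competitive Prices

A designer who knows $H$ could use lump-sum payments instead. However, there may be little to distribute.

**Theorem 2 (Revenue Collapse):** *Let $a_1\ge\dots\ge a_N>0$. For any $H$, in every pure or mixed NE of $\Gamma(\boldsymbol a)$, customers almost surely pay at most $6\theta_{\max}(a_1-a_2)$.*

**Insights:** Client 1 could have charged $(A_1-A_2)\theta^{\rm m}$ before training, so $R^0\ge r^{\rm m}(A_1-A_2)$. Under competitive pricing, transfers can therefore restore all status quo profits only if

$$6\theta_{\max}(a_1-a_2)\ \ge\ r^{\rm m}(A_1-A_2)+\sum_nC_n(x_n).$$

When the right side is positive, this fails if training brings the two best models close enough together, however accurate they become.

### C. Revenue That Harms No Customer

Let $\hat r$ be the least nondecreasing concave function above $r$ on $[0,\infty)$. We have $r(t)\le\hat r(t)\le\min\{t,r^{\rm m}\}$, and $r(t)/t\to1$ as $t\downarrow0$. Hence the right derivative $\hat r'_+$ falls from $1$ at $0$ to $0$ at $\theta^{\rm m}$, and

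$$\lambda((t,\infty))=\hat r'_+(t)$$

defines a probability measure on $(0,\theta^{\rm m}]$ that depends only on $H$.

**Assumption 1 (Regularity):** On $(0,\theta_{\max})$, the density $h$ is positive and continuous, and $\varphi(t)=t-(1-H(t))/h(t)$ is strictly increasing.

This includes all log-concave densities that are positive on $(0,\theta_{\max})$. Define

$$M(\boldsymbol x)=r^{\rm m}B(\boldsymbol x)-\sum_nC_n(x_n).$$

**Theorem 3 (Exact Budget for Data):**

*(i) Every outcome satisfies*

$$\sum_nW_n+\int U\,d\lambda\ \le\ M(\boldsymbol x).\tag{1}$$

*(ii) Given $\boldsymbol x$, the largest revenue of a menu with $U\ge U^0$ is $R^0+\kappa+r^{\rm m}\delta(\boldsymbol x)$, where $\kappa\ge0$ does not depend on $\boldsymbol x$.*

*(iii) Under Assumption 1, $\kappa=0$, and every menu attaining the maximum in (ii) has $U(\theta)=U^0(\theta)+\delta(\boldsymbol x)(\theta-\theta^{\rm m})^+$.*

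**Insights:** Since $U\ge0$, a merger of all clients earns at most $M(\boldsymbol x)$. It attains this by charging $B(\boldsymbol x)\theta^{\rm m}$, so $M$ is the merged monopolist's profit. The constant $\kappa$ is a gain from repricing that is available without FL. Training adds exactly $r^{\rm m}\delta(\boldsymbol x)$, however many clients compete.

Model differentiation can fall short of this amount by an unbounded factor.

**Proposition 1:** *Let $N=2$, let $H$ be uniform, and let $\rho=A_2/A_1<1$. Suppose that the clients receive models with accuracies in $(0,B(\boldsymbol x)]$ and play the pure NE of the price game. If no customer is harmed, total revenue rises by at most*

$$\frac{4(1-\rho)(4+\rho)}{(4-\rho)^2}\;r^{\rm m}\delta(\boldsymbol x).$$

The fraction tends to zero as the rivals become evenly matched.

## V. Oligopoly With Portable Upgrades

### A. Portable Upgrade Framework

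A *slicing rule* gives client $n$ a slice $s_n(\boldsymbol x)\ge0$, with $\sum_ns_n\le\delta(\boldsymbol x)$. The remainder $s_0=\delta-\sum_ns_n$ is free to all customers. The game has three stages.

- *Stage I:* Clients choose their contributions $\boldsymbol x$.
- *Stage II:* Client $n$ posts a base price $p_n$ for its stand-alone model and a fee $\tau_n\ge0$ per unit of its slice.
- *Stage III:* Each customer chooses a base service $d\in\{0,1,\dots,N\}$, where $A_0=p_0=0$, and a set $\mathcal S$ of slices. The customer receives accuracy $A_d+s$, where $s=s_0+\sum_{n\in\mathcal S}s_n$. It pays $p_d$ to client $d$ and $\tau_ns_n$ to each $n\in\mathcal S$.

No additional model has to be trained. The server answers a random fraction $s/(B-A_d)$ of the customer's queries with the federated model, and none if $s=0$. The other queries go to the base service, or are unanswered if $d=0$. The fraction is at most one because $s\le B-A_1$.

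### B. Stages III and II: Purchasing and Pricing

The first step is elementary.

**Theorem 4 (Separation):** *For any $H$ and any slicing rule, client $n$'s profit is*

$$R_n(\boldsymbol p)+s_n(\boldsymbol x)\,r(\tau_n)-C_n(x_n),\tag{2}$$

*where $R_n$ is its revenue in $\Gamma(\boldsymbol A)$. A pure or mixed Stage II profile is an NE if and only if its base prices form an NE of $\Gamma(\boldsymbol A)$ and $\tau_n$ almost surely maximizes $r$ whenever $s_n>0$.*

Thus contributions do not affect the base price game. By an *equilibrium* we mean a subgame-perfect equilibrium in which the base prices are $\boldsymbol p^0$ after every $\boldsymbol x$. This is no restriction if $\Gamma(\boldsymbol A)$ has a unique NE.

Selling the whole gain raises $r^{\rm m}\delta(\boldsymbol x)$, which matches Theorem 3. Clients therefore lose nothing by using this framework.

**Corollary 1:** *Under Assumption 1, the contributions and profits of any harmless outcome arise in a harmless equilibrium of some slicing rule.*

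### C. Stage I: Data Contribution

The rule in Corollary 1 depends on demand and costs. The *leave-one-out rule* $s_n=\ell_n$ uses only measured accuracies. It is feasible exactly under the following condition.

**Assumption 2 (Substitutable Data):** $\sum_n\ell_n(\boldsymbol x)\le\delta(\boldsymbol x)$ for all $\boldsymbol x$.

This holds if $B$ is submodular, for example a concave function of a nonnegatively weighted sum of contributions.

**Assumption 3:** $B$ is concave and continuously differentiable, and each $C_n$ is convex.

**Theorem 5 (Main Result):** *Under Assumptions 2 and 3, the leave-one-out rule has an equilibrium. In every equilibrium, including those with mixed contributions, the following hold almost surely.*

*(i) The contributions maximize the merged monopolist's profit $M$.*

*(ii) The outcome is harmless.*

*(iii) If Assumption 1 also holds, the outcome maximizes $\sum_nW_n+\int U\,d\lambda$ over all outcomes. Hence no client can gain unless another client or some customer loses.*

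*(iv) If Assumption 1 holds and $M$ has a unique maximizer, the outcome is Pareto optimal.*

The maximizer is unique, for instance, when costs are strictly convex.

**Insights:** Each client is a competitor in its stand-alone accuracy and a monopolist in the accuracy that its data add. It earns the full monopoly return on its data and has no stake in a rival's base sales. Efficient team incentives normally need an outsider to absorb the leftover budget [23]. Here the customers play that role by receiving $s_0$. Parts (iii) and (iv) compare the mechanism even with a planner who knows $H$ and all costs and dictates prices and transfers.

Assumption 2 is not an artifact of our design. A *direct mechanism* maps reported cost functions to an outcome, and it may depend on $H$, $B$, and the status quo.

**Theorem 6:** *Let Assumption 1 hold, and allow all cost functions from Section III-A. Assumption 2 holds if and only if some direct mechanism makes truthful reporting a dominant strategy and, under truthful reports, always selects a harmless outcome whose contributions maximize $M$.*

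## VI. Numerical Example

Let $\theta$ be uniform on $[0,1]$, with $\boldsymbol A=(0.8,0.7)$, $x_n\in[0,1]$, $C_n(x_n)=0.01x_n$, and

$$B(\boldsymbol x)=0.8+0.1(x_1+x_2)-0.01(x_1+x_2)^2.$$

The unique maximizer of $M$ is $(1,1)$, where $B=0.96$. Table I evaluates each FL arrangement at these contributions, using (2) and the closed forms in [1].

**Table I. Comparison of Arrangements**

| Arrangement | Total profit | Customers harmed |
|---|---|---|
| Status quo | 0.0499 | 0% |
| Common model, competitive prices | −0.0200 | 0% |
| Common model, pooled revenue, monopoly price | 0.2200 | 96% |
| Differentiated models $(0.96,0.70)$ | 0.0949 | 55% |
| Differentiated models $(0.96,0.84)$ | 0.0399 | 0% |
| Portable upgrades, leave-one-out rule | 0.0649 | 0% |

By Proposition 1, differentiation that harms no customer adds at most $0.0624\,\delta(\boldsymbol x)\le0.00624(x_1+x_2)$ in revenue. It cannot pay for any positive contribution here. With portable upgrades, both clients contribute everything and each gains $0.0075$, while every customer receives $0.02$ accuracy for free.

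## VII. Conclusion

Under the stated assumptions, portable upgrades give competing clients the training incentives of a merger while preserving their price competition. The outcome harms nobody and is Pareto optimal, although it need not maximize total surplus.

The analysis relies on payoffs that are linear in one measurable accuracy and on enforceable access to the federated model. Task-specific accuracies, model leakage, repeated pricing, and deviations by coalitions remain open.

## Appendix

### A. Proof of Theorem 1

The plan is to connect nearby market outcomes by many small unilateral deviations, in the spirit of the Chow–Rashevskii theorem from control theory.

Let $\Delta=a_1-a_2$, $t_1=(p_1-p_2)/\Delta$, and $t_2=p_2/a_2$. Describe prices and sales by $z=(p_1,p_2,u,v)$, where $u=p_1q_1$ and $v=q_1+q_2$. Fix $\theta_{\max}$, and let $z^0$ be the equilibrium of the uniform market. By [1, Theorem 2], it has

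$$0<t_2=\frac{a_1-a_2}{4a_1-a_2}\theta_{\max}<t_1=\frac{2a_1-a_2}{4a_1-a_2}\theta_{\max}<\theta_{\max}.$$

*Step 1: Every $z$ near $z^0$ is an equilibrium for some $H_z\in\mathcal H_\eta$.* The sales equations and first-order conditions are

$$H(t_1)=1-\frac u{p_1},\quad H(t_2)=1-v,\quad \frac{h(t_1)}\Delta=\frac u{p_1^2},\quad \frac{h(t_2)}{a_2}=\frac v{p_2}-\frac u{p_1p_2}-\frac u{p_1^2}.\tag{3}$$

Take a smooth bump function $\chi$ with small support that equals one near zero, and set

$$H_z(\theta)=\frac{\theta}{\theta_{\max}}+\sum_{j=1}^2\chi(\theta-t_j)\big(\alpha_j+\beta_j(\theta-t_j)\big).$$

Equations (3) determine $\alpha_j,\beta_j$ as smooth functions of $z$ that vanish at $z^0$. Hence $H_z\in\mathcal H_\eta$ for $z$ near $z^0$.

In the uniform market, each client's demand is concave and strictly decreasing in its own price wherever it is positive, and it is affine near the equilibrium price. Its revenue thus has a unique maximizer, with negative second derivative. As $z\to z^0$, the revenue functions converge uniformly, and in $C^2$ near that maximizer. So for $z$ near $z^0$, the critical prices in (3) are global best responses.

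*Step 2: Small deviations.* Let $G_n^\epsilon(z)$ describe the market under $H_z$ when client $n$ adds $\epsilon$, of either sign, to its price. This map is smooth in $(\epsilon,z)$. By (3), $G_n^\epsilon(z)=z+\epsilon X_n(z)+O(\epsilon^2)$, where

$$X_1=(1,0,0,0),\qquad X_2=Y_0+Y_1/p_1+Y_2/p_1^2,$$

$$Y_0=(0,1,0,-v/p_2),\quad Y_1=(0,0,u,u/p_2),\quad Y_2=(0,0,0,u).$$

The deviator's own revenue changes by $O(\epsilon^2)$, uniformly near $z^0$. Since $z$ remains an equilibrium under $T$, there is a constant $K$ with

$$T(G_1^\epsilon z)\le T(z)+K\epsilon^2,\qquad T(z)\le T(G_2^\epsilon z)+K\epsilon^2.$$

For small $|\epsilon|$ and on a smaller ball around $z^0$, put $E_1^\epsilon=G_1^\epsilon$ and $E_2^\epsilon=(G_2^{-\epsilon})^{-1}$. Both are smooth in $(\epsilon,z)$ and satisfy

$$E_n^\epsilon z=z+\epsilon X_n(z)+O(\epsilon^2),\qquad T(E_n^\epsilon z)\le T(z)+K\epsilon^2.\tag{4}$$

*Step 3: $T$ is locally constant.* Fix a small $c>0$. For $\sigma\in\mathbb R^4$, define $\Phi_z(\sigma)$ by starting at $z$ and following the flows of $X_2,X_1,X_2,X_1,X_2,X_1$ for the respective times $\sigma_1,c,\sigma_2,c,\sigma_3,\sigma_4-2c$. Then $\Phi_z(0)=z$.

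The partial derivatives of $\Phi_z$ at zero are $X_1$ and the values of $X_2$ with first coordinate $p_1$, $p_1+c$, and $p_1+2c$. The vectors $X_1,Y_0,Y_1,Y_2$ are linearly independent and do not depend on $p_1$. By the Vandermonde determinant, the four derivatives are independent. The inverse function theorem gives a small closed ball $\mathcal K$ around zero and a neighborhood $\Omega$ of $z^0$ with the following property. For each $z\in\Omega$, the map $\Phi_z$ sends $\mathcal K$ diffeomorphically onto a set whose interior contains $\Omega$.

Fix $z,z'\in\Omega$. Replace each of the six flows by $k$ equal steps of the corresponding map $E_n^\epsilon$. By (4) and the standard Euler estimate, the resulting continuous maps $\Phi_{z,k}$ converge to $\Phi_z$ uniformly on $\mathcal K$. Brouwer degree is stable under small uniform perturbations, so $z'\in\Phi_{z,k}(\mathcal K)$ for all large $k$.

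Summing (4) over the $6k$ steps gives $T(z')\le T(z)+O(1/k)$. Letting $k\to\infty$ and then exchanging $z$ and $z'$ shows that $T$ is constant on $\Omega$.

*Step 4: The constant is zero.* As $\theta_{\max}$ ranges over $(0,\infty)$, the point $z^0$ traces a connected curve, so $T$ has one value along it. Total revenue tends to zero with $\theta_{\max}$, and it bounds $|T|$. ∎

### B. Proof of Theorem 2

Let $R_n$ denote expected equilibrium revenue. Suppose first that $R_1=0$. If customers paid more than some $p>0$ with positive probability, client 1 could win them by charging $p$. So all payments are almost surely zero.

Now let $R_1>0$. The support of client 1's price has a maximum $P\le a_1\theta_{\max}$. No customer pays more than $p_1\le P$, because client 1 has the highest accuracy. Fix $\epsilon>(a_1-a_2)\theta_{\max}$. It suffices to prove $P\le6\epsilon$, so assume $P>2\epsilon$ and put $b=P-\epsilon$. Define

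$$Z=\theta a_1-\max\Big\{0,\ \max_{n\ge3}(\theta a_n-p_n)\Big\}.$$

The variables $Z,p_1,p_2$ are independent. Let

$$S=\Pr(Z\ge b),\qquad m_n=\Pr(p_n\ge b),\qquad m=\Pr(p_2\ge b-\epsilon).$$

Note that $m_1>0$.

If client 1 charges just below $b-\epsilon$, it sells whenever $Z\ge b$ and $p_2\ge b-\epsilon$. If client 2 charges $b-\epsilon$, it sells whenever $Z\ge b$ and $p_1\ge b$. Hence

$$R_1\ge(P-2\epsilon)Sm,\qquad R_2\ge(P-2\epsilon)Sm_1.\tag{5}$$

Client 1 has a best response $p\le P$ with $p-(a_1-a_2)\theta_{\max}>b$. At this price it sells only if $Z\ge b$ and $p_2\ge b$, so $0<R_1\le PSm_2$. Thus $S,m_2,m>0$, and (5) gives

$$(P-2\epsilon)m\le Pm_2.\tag{6}$$

Any sale by client 1 or 2 at a price of at least $b$ requires $Z\ge b$, $p_1\ge b$, and $p_2\ge b-\epsilon$. Almost every price that client $n$ plays earns $R_n$, so

$$R_1m_1+R_2m_2\le PSm_1m.$$

Substituting (5) yields $(P-2\epsilon)m_2\le2\epsilon m$. Multiplying this by (6) gives $(P-2\epsilon)^2\le2\epsilon P$. Therefore $P\le(3+\sqrt5)\epsilon<6\epsilon$. ∎

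### C. Proof of Theorem 3

For a menu with highest accuracy $\bar a$, extend $U(\theta)=\max(\theta a-p)$ to all $\theta\ge0$. This function is convex and nondecreasing, with limiting slope $\bar a$. Hence

$$U(\theta)=U(0)+\int(\theta-t)^+\,d\nu(t)$$

for a measure $\nu$ on $[0,\infty)$ of mass $\bar a$. Let $\nu^0$ be the finitely supported measure of the status quo menu.

**Lemma 1:** *The revenue $R$ of any menu satisfies*

$$R+\int U\,d\lambda=r^{\rm m}\bar a-\int(\hat r-r)\,d\nu.\tag{7}$$

*Proof:* Almost every type chooses accuracy $U'(\theta)$ and pays $\theta U'(\theta)-U(\theta)=-U(0)+\int_{t<\theta}t\,d\nu(t)$. Averaging over $\theta$ gives $R=-U(0)+\int r\,d\nu$. Also,

$$\int(\theta-t)^+\,d\lambda(\theta)=\int_t^\infty\hat r'_+(y)\,dy=r^{\rm m}-\hat r(t).$$

Thus $\int U\,d\lambda=U(0)+\int(r^{\rm m}-\hat r)\,d\nu$. Add the two identities. ∎

**Lemma 2:** *Under Assumption 1, the set $\{\hat r=r\}$ and the support of $\lambda$ both equal $[0,\theta^{\rm m}]$, and $\nu^0$ is concentrated on this interval.*

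*Proof:* Since $r'=-h\varphi$, the point $\theta^{\rm m}$ is the only zero of $\varphi$ and the only maximizer of $r$. On $(0,\theta^{\rm m})$,

$$r'(t)=\frac{1-H(t)}{1+t/|\varphi(t)|}$$

is strictly decreasing. So $\hat r(t)=r(\min\{t,\theta^{\rm m}\})$, which proves the first two claims.

Suppose that $A_1=A_2$. Revenues are zero by Theorem 2. Some client of accuracy $A_1$ must charge zero, since otherwise client 1 would profit from a small positive price. Then $U^0(\theta)=A_1\theta$, and $\nu^0$ is an atom at zero.

Suppose that $A_1>A_2$. Define

$$w(t)=tA_1-\max\Big\{0,\ \max_{n\ge2}(tA_n-p_n^0)\Big\}.$$

This function is concave, strictly increasing, and unbounded, with $w(0)=0$. Thus $w(t)/t$ is positive and nonincreasing. At price $w(t)$, client 1 serves the types above $t$ and earns $r(t)w(t)/t$. Every $t>\theta^{\rm m}$ is therefore strictly worse than $\theta^{\rm m}$. So $p_1^0=w(t)$ for some $t\le\theta^{\rm m}$, and $U^0$ is affine above $t$. ∎

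Part (i) follows from (7), since $\hat r\ge r$ and $\bar a\le B(\boldsymbol x)$.

For (ii), put $\kappa=\int(\hat r-r)\,d\nu^0$. Applying (7) to a menu with $U\ge U^0$ and then to the status quo gives

$$R\le r^{\rm m}B(\boldsymbol x)-\int U^0\,d\lambda=R^0+\kappa+r^{\rm m}\delta(\boldsymbol x).$$

To attain the bound, note that each $\hat r(t)$ is the mean of $r$ under a distribution on at most two points whose mean is at most $t$. For $t\le\theta^{\rm m}$ this holds because $\hat r$ is the concave envelope of $r$ on $[0,\theta^{\rm m}]$. For larger $t$, use the point $\theta^{\rm m}$.

Spread each atom of $\nu^0$ in this way and add mass $\delta(\boldsymbol x)$ at $\theta^{\rm m}$. The result has atoms of sizes $e_j$ at points $t_j$, with $\sum_je_j=B(\boldsymbol x)$. Offer all subset sums of the pairs $(e_j,e_jt_j)$. Then $U(\theta)=\sum_je_j(\theta-t_j)^+\ge U^0(\theta)$ by Jensen's inequality. The revenue is $\int\hat r\,d\nu^0+r^{\rm m}\delta(\boldsymbol x)$, which equals the bound.

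For (iii), Lemma 2 gives $\kappa=0$. Attaining the bound requires $U=U^0$ on the support $[0,\theta^{\rm m}]$ of $\lambda$. It also requires $\nu$ to have mass $B(\boldsymbol x)$, all in $[0,\theta^{\rm m}]$. Above $\theta^{\rm m}$, the slopes of $U$ and $U^0$ are then $B(\boldsymbol x)$ and $A_1$. ∎

### D. Proof of Proposition 1

Consider a uniform duopoly with top accuracy $a$ and accuracy ratio $\rho'\in(0,1]$. By [1, Eqs. (13), (16)], the lowest served type is $\theta_{\max}(1-\rho')/(4-\rho')$ and total revenue is $\theta_{\max}af(\rho')$, where

$$f(y)=\frac{(1-y)(4+y)}{(4-y)^2},\qquad f'(y)=-\frac{4+11y}{(4-y)^3}<0.$$

If no customer is harmed, the lowest served type cannot rise, so $\rho'\ge\rho$. Revenue is then at most $\theta_{\max}B(\boldsymbol x)f(\rho)=R^0+4f(\rho)r^{\rm m}\delta(\boldsymbol x)$, since $r^{\rm m}=\theta_{\max}/4$. ∎

### E. Proofs of Theorem 4 and Corollary 1

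A customer's payoff is $(\theta A_d-p_d)+\theta s_0+\sum_{n\in\mathcal S}s_n(\theta-\tau_n)$, and every pair $(d,\mathcal S)$ is available. The customer therefore chooses $d$ as in $\Gamma(\boldsymbol A)$. Apart from a null set of types, it buys a positive slice $n$ exactly when $\theta>\tau_n$. This gives (2). The terms in $\boldsymbol p$ and $\tau_n$ are additively separate, which gives the description of NE.

At base prices $\boldsymbol p^0$ and optimal fees, we obtain

$$W_n=R_n^0+r^{\rm m}s_n-C_n(x_n),\qquad U(\theta)=U^0(\theta)+s_0\theta+\sum_ns_n(\theta-\tau_n)^+.\tag{8}$$

In particular, $U\ge U^0$.

For the corollary, take a harmless outcome with contributions $\boldsymbol x$ and receipts $\pi_n$. Set $s_n(\boldsymbol x)=(\pi_n-R_n^0)/r^{\rm m}\ge0$, and give zero slices at all other profiles. Theorem 3 gives $\sum_ns_n\le\delta(\boldsymbol x)$. By (8), client $n$ earns $W_n\ge R_n^0$ at $\boldsymbol x$ and at most $R_n^0$ after changing its contribution. ∎

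### F. Proof of Theorem 5

By (8), client $n$'s Stage I profit is $R_n^0+r^{\rm m}\ell_n(\boldsymbol x)-C_n(x_n)$. This equals $M(\boldsymbol x)$ plus a term that does not depend on $x_n$. The upper semicontinuous function $M$ has a maximizer $\boldsymbol x^*$, which therefore yields an equilibrium.

(i) Let $\boldsymbol x$ be the random contributions in any equilibrium. Client $n$ can replace its draw by $x_n+\gamma(x_n^*-x_n)$, where $0<\gamma<1$. By convexity, this raises its cost by at most $\gamma(C_n(x_n^*)-C_n(x_n))$. The deviation is unprofitable, so dividing by $\gamma$ and letting $\gamma\downarrow0$ gives

$$\mathbb E\big[r^{\rm m}\partial_nB(\boldsymbol x)(x_n^*-x_n)-C_n(x_n^*)+C_n(x_n)\big]\le0.$$

Sum over $n$ and use $B(\boldsymbol x^*)-B(\boldsymbol x)\le\nabla B(\boldsymbol x)\cdot(\boldsymbol x^*-\boldsymbol x)$. We get $M(\boldsymbol x^*)\le\mathbb E\,M(\boldsymbol x)$, so $\boldsymbol x$ almost surely maximizes $M$.

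(ii) We have $W_n-R_n^0=M(\boldsymbol x)-M(0,\boldsymbol x_{-n})\ge0$, and (8) protects the customers.

(iii) Under Assumption 1, every positive slice has fee $\theta^{\rm m}$. By (8), the equilibrium menu has measure $\nu^0$ plus atoms at $0$ and $\theta^{\rm m}$, with total mass $B(\boldsymbol x)$. By Lemma 2, the last integral in (7) vanishes. All revenue goes to the clients, so

$$\sum_nW_n+\int U\,d\lambda=M(\boldsymbol x)=\max M.$$

By (1), no outcome has a larger value.

(iv) Suppose that an outcome with contributions $\tilde{\boldsymbol x}$ has $\tilde W_n\ge W_n$ for all $n$ and $\tilde U\ge U$. By (1) and (iii), $\tilde{\boldsymbol x}$ maximizes $M$, all profits are unchanged, and $\tilde U=U$ on the support $[0,\theta^{\rm m}]$ of $\lambda$. Uniqueness gives $\tilde{\boldsymbol x}=\boldsymbol x$. Above $\theta^{\rm m}$, the slope of $U$ is $B(\boldsymbol x)$ and the slope of $\tilde U$ is at most $B(\boldsymbol x)$. Hence $\tilde U=U$ for all types. ∎

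### G. Proof of Theorem 6

*Sufficiency.* Using the reported costs, choose a maximizer $\boldsymbol x$ of $M$, and let $M_{-n}=\max_{\boldsymbol y:\,y_n=0}M(\boldsymbol y)$. Define

$$r^{\rm m}s_n=M(\boldsymbol x)-M_{-n}+C_n(x_n).$$

Since $M(0,\boldsymbol x_{-n})\le M_{-n}\le M(\boldsymbol x)$, we have $0\le s_n\le\ell_n(\boldsymbol x)$. Assumption 2 makes these slices feasible. Select the outcome (8).

Client $n$'s true profit is $R_n^0-M_{-n}$ plus the value of $M(\boldsymbol x)$ computed with its true cost and the others' reports. Its report does not affect $M_{-n}$, and truthful reporting maximizes the last term. Its truthful profit is at least $R_n^0$, and $U\ge U^0$.

*Necessity.* Fix $\boldsymbol x$. Let each client $j$ have cost zero on $[0,x_j]$ and cost $2r^{\rm m}$ above $x_j$. Every maximizer $\boldsymbol y$ of $M$ satisfies $\boldsymbol y\le\boldsymbol x$. By Theorem 3, the receipts at this cost profile satisfy

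$$\sum_n\pi_n\le R^0+r^{\rm m}\delta(\boldsymbol x).\tag{9}$$

Suppose that $\ell_n(\boldsymbol x)>0$. Let client $n$ add to its report a fixed cost $c\in(0,r^{\rm m}\ell_n(\boldsymbol x))$ for any positive contribution. The selected profile $\boldsymbol y$ still satisfies $\boldsymbol y\le\boldsymbol x$. It has $y_n>0$, because

$$r^{\rm m}B(\boldsymbol x)-c>r^{\rm m}B(0,\boldsymbol x_{-n}).$$

The outcome is harmless for the reported costs, so client $n$ receives at least $R_n^0+c$, while its true cost is zero. Truthfulness implies $\pi_n\ge R_n^0+c$ for all such $c$. Therefore $\pi_n\ge R_n^0+r^{\rm m}\ell_n(\boldsymbol x)$.

When $\ell_n(\boldsymbol x)=0$, harmlessness gives the same inequality. Summing over $n$ and using (9) yields $\sum_n\ell_n(\boldsymbol x)\le\delta(\boldsymbol x)$. ∎
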